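# Energy Balance and Loss of Plasticity in Wide Neural-Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eguchi and Amaba showed that the energy of the weights of an infinitely wide network is constant while it learns one task. We follow a network of width $m$ through order $m$ tasks, learned one after another by gradient descent with step size $\eta$. First, for ReLU networks, we find the conservation law on this time scale: the energy of each layer plus the quadratic variation of the other layer is conserved. Learning therefore consumes energy, and the network has a finite lifetime. No sequence of separated tasks can be learned accurately for more than $O(m/\eta)$ tasks, and on independent centered tasks the trained network ends up no better than the zero function. Second, for smooth activations and repeated memorization of random labels, we identify the limiting motion of the neurons. It is the gradient flow of a log-determinant of the neural tangent kernel. For two classes of activations we prove that this flow makes the kernel singular.

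**Keywords:** Wide neural-networks · Energy conservation · Continual learning · Loss of plasticity

## 1 Introduction

A wide network in the neural-tangent-kernel (NTK) parametrization is trained like a linear model with a fixed kernel (Jacot et al. [11], Chizat et al. [4]). Eguchi and Amaba [9] asked what is conserved during such training, and what distinguishes the pre-neuronal weights from the post-neuronal ones. They proved that, at each fixed time, the mean square or "energy" of either type keeps its initial value as the width tends to infinity.

In this picture a network could learn new tasks forever at the same speed. Experiments show otherwise. Networks trained on one task after another gradually become unable to learn (Dohare et al. [7], Lyle et al. [18]), and their kernels degenerate (Lyle et al. [19]). This is called *loss of plasticity*. To our knowledge, there has been no proof that ordinary gradient descent on a sequence of tasks takes a trainable nonlinear network to such a state, and no estimate of how many tasks this takes.

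We obtain both from the energy. The law of [9] lacks a term which is negligible for one task and of order one after $m$ tasks. With that term restored, the post-neuronal energy pays for the steps of the pre-neuronal weights, and conversely (Theorem 1). Since the energy is finite, plasticity is lost (Theorem 2). The energy balance is deterministic and needs no lower bound on the kernel. For random labels we also determine the whole evolution of the kernel (Theorems 4 and 5).

## 2 Related Works

**Continual Learning.** Repeated memorization of random labels is a standard test of plasticity [14, 18]. Joudaki et al. [12] describe invariant manifolds of frozen or cloned units in which gradient methods are trapped. Analyses in the NTK limit, such as Karakida-Akaho [13], keep the kernel fixed. They describe transfer and forgetting, but the ability to learn cannot change in them.

**Conservation Laws and Discretization.** Gradient flow conserves differences of layer energies in homogeneous networks (Du et al. [8]), and a finite step breaks these laws (Kunin et al. [15]). The difference of our two laws is the discrete form of that identity. The new part is their sum, which bounds the total amount of learning. Barrett-Dherin [1] showed that a finite step acts as a penalty on the gradient, and Dherin [6] extended this local expansion to consecutive tasks.

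**Label Noise.** Noise that is resampled at every step drives a model towards flat minima (Blanc et al. [2], Damian et al. [5], Li et al. [17]) and can make neurons vanish (Chen et al. [3]). These are the closest mechanisms to ours. Theorem 1 needs neither noise nor a nondegenerate manifold of minima. The regularizer of [5] is a multiple of $-\log\det(1-\eta\Theta/2)$, where $\Theta$ is the kernel. When each task is learned to the end, we find the additional term $\log\det\Theta$. It is unbounded below and puts the largest weight on the smallest eigenvalues.

## 3 Our Contribution

The network of width $m$ is

$$f(x;\theta)=\frac1{\sqrt m}\sum_{j=1}^m b_j\,\sigma(a_j\cdot x),\qquad x\in\mathbb R^d,\ |x|\le1,$$

with pre-neuronal weights $a_j\in\mathbb R^d$ and post-neuronal weights $b_j\in\mathbb R$. Thresholds correspond to a constant coordinate of $x$. The inputs have a distribution $\rho$, which may be empirical. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$.

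The tasks are targets $y^{(1)},y^{(2)},\ldots\in L^2(\rho)$. Let $y_t$ be the target in use at step $t$, and train by

$$\theta_{t+1}=\theta_t-\eta\nabla L_t(\theta_t),\qquad L_t(\theta)=\tfrac12\|f(\cdot;\theta)-y_t\|^2 .$$

Put $f_t=f(\cdot;\theta_t)$. The pre-neuronal energy and quadratic variation are

$$\mathcal E^a_t=\frac1m\sum_j|a_j(t)|^2,\qquad \mathcal Q^a_t=\frac1m\sum_j\sum_{u<t}|a_j(u+1)-a_j(u)|^2 .$$

Define $\mathcal E^b_t,\mathcal Q^b_t$ likewise, and let $\mathcal E=\mathcal E^a+\mathcal E^b$ and $\mathcal Q=\mathcal Q^a+\mathcal Q^b$.

We begin with $\sigma(z)=z_+$, where $\sigma'(0):=0$. Each task receives $T$ steps. We assume that $\|y^{(k)}\|\le1$ and $0<\eta\mathcal E_0\le\frac12$. The small parameter is

$$\kappa=s+\omega(s)+\eta\mathcal I_0,$$

where

$$s=\Big(\frac{\eta^2}{m}\Big)^{1/4},\qquad \omega(s)=\sup_{|v|=1}\rho\{|v\cdot x|\le s\},\qquad \mathcal I_t=\frac1m\sum_j\big(b_j(t)^2-|a_j(t)|^2\big)_+ .$$

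If $\rho$ gives no mass to hyperplanes through the origin, then $\omega(s)\to0$ as $s\to0$, by compactness of the sphere. For $n$ inputs in general position, $\omega(s)\le d/n$ for small $s$. The term $\mathcal I_0$ vanishes if $|b_j|\le|a_j|$ for all $j$. For standard Gaussian weights its expectation is exponentially small in $d$.

We say that the first $N$ tasks are *$\varepsilon$-learned* if

$$\|f_0\|\le2\quad\text{and}\quad\|f_{kT}-y^{(k)}\|\le\varepsilon\quad(k=1,\ldots,N).$$

We say that they are *$(\varepsilon,q)$-cancelling* if $q$ divides $N$ and

$$\sum_{i=0}^{N/q-1}\big\|y^{(iq+1)}+\cdots+y^{(iq+q)}\big\|\le\varepsilon N .$$

The second condition concerns the targets only.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon<1$, let $q\ge1$ and $N\ge q\varepsilon^{-3}$ be integers, and put*

$$B=qT\lceil\varepsilon^{-2}\rceil,\qquad \delta=C_0\,\varepsilon\,\eta TN/m .$$

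*Suppose that $\kappa\le B^{-8}/81$ and $\delta\le\mathcal E_0/2$. If the first $N$ tasks are $\varepsilon$-learned, then for all $t\le NT$,*

$$\big|\mathcal E^b_t+\mathcal Q^a_t-\mathcal E^b_0\big|\le\delta,\qquad \big|\mathcal E^a_t+\mathcal Q^b_t-\mathcal E^a_0\big|\le\delta .$$

*If they are $(\varepsilon,q)$-cancelling, the same inequalities hold without the absolute values.*

To see the reason, let $r_t=y_t-f_t$ and let $A$ be $\eta$ times the NTK. In one step, both sums change by $\frac\eta m(2\langle r_t,f_t\rangle+\langle r_t,Ar_t\rangle)$. If $A$ were constant and invertible, with $f_{t+1}=f_t+Ar_t$, this would be the increment of $\frac\eta m\langle f_t,A^{-1}f_t\rangle$, and the changes would telescope. The difficulty is that $A$ may change by order one and need not have a bounded inverse.

Removing one unit of loss adds at least about $\eta/m$ to $\mathcal Q$. This leads to our main conclusion.

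**Theorem 2.** *Fix $\eta$, $T$, $\mathcal E_0$ and a distribution $\rho$ that gives no mass to hyperplanes through the origin. For each $m$, take any initial weights with energy $\mathcal E_0$ and $|b_j|\le|a_j|$ for all $j$.*

(i) *Suppose that $\|f_0\|\le2$ and $\|y^{(k+1)}-y^{(k)}\|\ge\gamma>0$ for all $k$. For large $m$, one of the first $\lceil4m\mathcal E_0/(\eta\gamma^2)\rceil$ tasks ends with*

$$\|f_{kT}-y^{(k)}\|>c_0\gamma^2/T,$$

*where $c_0>0$ is an absolute constant.*

(ii) *Suppose that the targets are independent, identically distributed and centered. For every $\tau>0$ and $N=\lfloor\tau m\rfloor$,*

$$\Big(\frac1N\sum_{k=1}^N\|f_{kT}-y^{(k)}\|^2\Big)^{1/2}\ \ge\ \big(\mathbf E\|y^{(1)}\|^2\big)^{1/2}-\mathcal E_0\sqrt{T/\tau}-o(1),$$

*where $o(1)$ tends to zero in probability as $m\to\infty$.*

The first term on the right in (ii) is the error of the zero function. Thus, for large $\tau$, training on a task gives almost no advantage over predicting zero.

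The same network can be a very good learner at first. Suppose that $f_0=0$ and that the targets lie in eigenspaces of the initial $A$ with eigenvalues at least $\lambda$. By Lemma 2 below, any fixed number of tasks then end with errors $O(e^{-\lambda T})+o(1)$. For large $T$ this is far below the level in (i). Part (i) applies even to a deterministic alternation of two such tasks.

The argument also covers deep networks when the laziness comes from a large scale, as in [4].

**Theorem 3.** *Let $\rho$ be arbitrary. Let $F$ be a $C^1$ map from a Euclidean space to $L^2(\rho)$ which is positively homogeneous of degree $L>1$. Put $f(\cdot;\theta)=\sqrt m\,F(\theta/\sqrt m)$, $\mathcal E_t=|\theta_t|^2/m$ and $\mathcal Q_t=\sum_{u<t}|\theta_{u+1}-\theta_u|^2/m$. Fix $\eta$ and $\mathcal E_0>0$ such that $\eta\|DF\|^2\le1$ on the ball of radius $\sqrt{2\mathcal E_0}$.*

*Fix $\varepsilon,q,T$, let $N,\delta$ be as in Theorem 1 with $L\delta\le\mathcal E_0$, and let $m$ be large. For $t\le NT$, the quantity $\mathcal E_t+(L-1)\mathcal Q_t-\mathcal E_0$ lies in $[-L\delta,L\delta]$ for $\varepsilon$-learned tasks, and is at most $L\delta$ for $(\varepsilon,q)$-cancelling tasks.*

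*Statement (i) of Theorem 2 holds with $\mathcal E_0/(L-1)$ in place of $\mathcal E_0$ and with $c_0=c_0(L)$. Statement (ii) holds with $\sqrt{\mathcal E_0/((L-1)\eta)}$ in place of $\mathcal E_0$.*

Networks of any depth with activation $z_+^2$ and no hidden thresholds are examples.

We next describe how the kernel deteriorates. Let $\rho$ be uniform on $x_1,\ldots,x_n$, and identify a function $g$ with the vector $(g(x_i)/\sqrt n)_i\in\mathbb R^n$. For a neuron $w=(a,b)$, put

$$\phi_i(w)=\frac{b\,\sigma(a\cdot x_i)}{\sqrt n},\qquad \vartheta(w)=\big(\nabla\phi_i(w)\cdot\nabla\phi_l(w)\big)_{i,l}.$$

The NTK is the average of $\vartheta$ over the neurons. The assumptions are now as follows.

- The activation is either $C^3$ with bounded $\sigma'$ and $\sigma''$, or $z_+^p$ with $p\ge3$.
- The initial neurons are independent with a compactly supported law $\mu$ that is invariant under $b\mapsto-b$. The spectrum of $\eta\int\vartheta\,\mathrm d\mu$ lies in $(0,2)$.
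- The targets are bounded, independent, identically distributed and independent of the initial neurons. The $n$ labels of a task are uncorrelated with variance one, as random signs are.
- Gradient descent runs to convergence on each task. We write $w_j^{(k)}$ for the $j$-th neuron after $k$ tasks.

Consider the following equation for a continuous map $X_\tau:\operatorname{supp}\mu\to\mathbb R^{d+1}$, with $X_0(w)=w$:

$$\frac{\mathrm dX_\tau}{\mathrm d\tau}=-\frac{\eta}{2n}\,\big(\nabla\operatorname{tr}[H_\tau\vartheta]\big)(X_\tau),\qquad \Theta_\tau=\int\vartheta(X_\tau)\,\mathrm d\mu,\qquad H_\tau=[\Theta_\tau(2-\eta\Theta_\tau)]^{-1}.\tag{1}$$

The right-hand side is locally Lipschitz in the uniform norm as long as the spectrum of $\eta\Theta_\tau$ lies in $(0,2)$. Let $[0,\tau_*)$ be the maximal interval of existence in this region.

**Theorem 4.** *Let $\tau<\tau_*$. With probability tending to one, gradient descent converges to zero loss on each of the first $\tau m$ tasks. Moreover,*

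$$\max_{k\le\tau m}\ \max_{j\le m}\big|w_j^{(k)}-X_{k/m}(w_j^{(0)})\big|\to0\quad\text{in probability.}$$

Equation (1) is, up to the factor $\eta/4$, the gradient flow in $L^2(\mu)$ of

$$S=\frac1n\log\det\big[\eta\Theta(2-\eta\Theta)^{-1}\big].$$

Let $\Theta^a_\tau$ be the part of $\Theta_\tau$ that comes from derivatives in $a$.

**Theorem 5.** *Along (1), $S$ and every $|b|$ are non-increasing. The pre-neuronal share of the kernel satisfies*

$$\int_0^{\tau_*}\frac1n\operatorname{tr}\big(\Theta_\tau^{-1}\Theta^a_\tau\big)\,\mathrm d\tau\le\frac1\eta\int b^2\,\mathrm d\mu .$$

*Furthermore, $\inf_{\tau<\tau_*}\lambda_{\min}(\Theta_\tau)=0$ in each of the following cases.*

(i) *$\sigma(z)=z_+^p$. In this case $\tau_*\le\frac1{p\eta}\int|w|^2\,\mathrm d\mu$.*

(ii) *The inputs are linearly independent, $\sigma'>0$, and, for some $C$, $|\sigma(z)/\sigma'(z)|\le C(1+|z|)$ and $|\sigma\sigma''|\le C(\sigma')^2$.*

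Softplus satisfies the conditions in (ii), because $\sigma'=1-e^{-\sigma}$.

On task number $\lfloor\tau m\rfloor$, $T$ steps multiply the residual by $(1-\eta\Theta_\tau)^T$, up to $o(1)$ (Lemma 5). Hence the first $o(m)$ tasks are learned at the initial speed. In cases (i) and (ii), for every $T$ there is a $\tau$ at which $T$ steps remove less than one percent of the residual in some direction. In this sense the lifetime is exactly of order $m$.

## 4 Conclusion

Over order $m$ tasks, the conserved quantity of a wide ReLU network is the energy of one layer plus the quadratic variation of the other. This law forces a loss of plasticity. For random labels and smooth activations, gradient descent on the tasks performs a slower descent on the log-determinant of the kernel.

The results have limits. Theorem 1 needs $\kappa$ to be small, which in general excludes small data sets and Gaussian weights in low dimension. Theorem 2 (ii) covers $\tau m$ tasks for every fixed $\tau$, not all later times. Theorem 3 treats deep networks of large scale, not of large width. Finally, we used the squared loss and plain gradient descent. In many experiments the weights grow [7, 19], so other mechanisms are also at work there.

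## A Proofs of Theorems 1–5

In A.1–A.3, the letter $C$ and the constants in $O(\cdot)$ are absolute.

### A.1 Tools for the Gradient Descent

Let $\sigma$ be ReLU and $\kappa\le B^{-8}/81$. The gradient of $b\sigma(a\cdot x)$ in $(a,b)$ is $\mathbf 1_{\{a\cdot x>0\}}(bx,\,a\cdot x)$. Let $J(\theta)$ be the resulting Jacobian of $\theta\mapsto f(\cdot;\theta)\in L^2(\rho)$. Its Hilbert–Schmidt norm is at most $|\theta|/\sqrt m$. Along a segment, each $a_j\cdot x$ vanishes identically or at most once. Hence the increment of $f$ along a segment is the integral of $J$ applied to its direction.

Put $J_t=J(\theta_t)$, $A_t=\eta J_tJ_t^*$ and

$$D_t=2\langle r_t,f_t\rangle+\langle r_t,A_tr_t\rangle .$$

Then $\theta_{t+1}-\theta_t=\eta J_t^*r_t$ and $|\theta_{t+1}-\theta_t|^2=\eta\langle r_t,A_tr_t\rangle$. Call $t$ *regular* if $\mathcal E_u\le2\mathcal E_0$ for all $u\le t$. At a regular time, $0\le A_t\le1$.

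**Lemma 1.** *In step $t$, both $\mathcal E^b+\mathcal Q^a$ and $\mathcal E^a+\mathcal Q^b$ change by $\eta D_t/m$. If $t$ is regular, then $D_t\le1-\|f_t\|^2$ and $\mathcal I_t\le\mathcal I_0$.*

*Proof.* The update is $a_j'=a_j+b_jg_j$ and $b_j'=b_j+a_j\cdot g_j$, where

$$g_j=\frac{\eta}{\sqrt m}\int r_t(x)\mathbf 1_{\{a_j\cdot x>0\}}\,x\,\mathrm d\rho(x),\qquad |g_j|\le s^2\|r_t\| .$$

Since $\sum_jb_j\,a_j\cdot g_j=\eta\langle r_t,f_t\rangle$, expanding the squares gives the first claim.

At a regular time, $D_t\le2\langle r_t,f_t\rangle+\|r_t\|^2=\|y_t\|^2-\|f_t\|^2$. Also $\|f_t\|\le\sqrt m\,\mathcal E_t/2$, so $|g_j|\le s^2+\frac12\le1$. Finally,

$$(b_j')^2-|a_j'|^2=b_j^2-|a_j|^2+(a_j\cdot g_j)^2-b_j^2|g_j|^2\le(1-|g_j|^2)(b_j^2-|a_j|^2).$$

Thus $\mathcal I$ does not increase in a step from a regular time. ∎

A *block* is a run of $B$ steps that starts at a regular time $t_0$ with $\|f_{t_0}\|\le2$.

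**Lemma 2.** *Put $A=A_{t_0}$. Every step $t$ of the block satisfies*

$$\|A_t-A\|\le B^{-4},\qquad\|f_{t+1}-f_t-Ar_t\|\le B^{-4}\|r_t\|,\qquad 1+\|f_{t+1}\|\le11B .$$

*Proof.* We use induction on $t$. Write $w_j=(a_j,b_j)$, and denote values at $t_0$ by a bar. In the steps $t_0,\ldots,t$, we have $|g_j|\le11Bs^2$, and each step moves $w_j$ by at most $|g_j||w_j|$. Since $11B^2s^2\le s/4$, every point $\theta$ of the polygon through $\theta_{t_0},\ldots,\theta_{t+1}$ satisfies

$$|w_j-\bar w_j|\le(e^{s/4}-1)|\bar w_j|\le\tfrac s2|\bar w_j| .$$

So the gradient of the $j$-th neuron has changed by at most $\frac s2|\bar w_j|$, plus $|\bar w_j|$ on the set of $x$ where its indicator has switched.

Neurons with $\bar w_j=0$ do not move. For the others there are two cases. If $\bar b_j^2\le3|\bar a_j|^2$, then $|\bar w_j|\le2|\bar a_j|$. The switching set then lies in $\{|\bar a_j\cdot x|\le s|\bar a_j|\}$ and has measure at most $\omega(s)$. Otherwise $|\bar w_j|^2\le2(\bar b_j^2-|\bar a_j|^2)$. Taking Hilbert–Schmidt norms, and using $\eta\mathcal E_{t_0}\le1$ and Lemma 1, we get

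$$\sqrt\eta\,\|J(\theta)-J_{t_0}\|\le\frac s2+\sqrt{\omega(s)+2\eta\mathcal I_0}\le2\sqrt\kappa\le\frac29B^{-4}.\tag{2}$$

Consequently $\|\eta J(\theta)J_t^*-A\|\le B^{-4}$. Taking $\theta=\theta_t$ gives the first inequality, and integrating over $[\theta_t,\theta_{t+1}]$ gives the second.

Since $f_t+Ar_t=(1-A)f_t+Ay_t$, it follows that

$$1+\|f_{t+1}\|\le(1+B^{-4})(1+\|f_t\|)+1 .$$

Iterating from $t_0$ gives $1+\|f_{t+1}\|\le e(3+B)\le11B$. ∎

Until the end of A.1, we count time from the start of the block. Put $R_t=\sum_{u<t}r_u$ and $R=R_B$. By Lemma 2,

$$f_t=f_0+AR_t+e_t,\qquad\|e_t\|\le11B^{-2}\qquad(t\le B).\tag{3}$$

Let $\Psi(v)=\langle v,2f_0+Av\rangle$. Then

$$D_t=\Psi(R_{t+1})-\Psi(R_t)+2\langle r_t,e_t\rangle+\langle r_t,(A_t-A)r_t\rangle .$$

The last two terms are $O(B^{-1})$, so

$$\sum_{t<B}D_t=\Psi(R)+O(1).\tag{4}$$

This is the telescoping identity familiar from online gradient descent [20]. We bound $\Psi(R)$ in two ways, neither of which inverts $A$.

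**Lemma 3.** *Suppose that the first $N$ tasks are $\varepsilon$-learned and that the block starts with a task. Then $\|r_t\|\le9$ in all its steps that belong to these $N$ tasks. If the whole block belongs to them, then $|\sum_{t<B}D_t|\le C\varepsilon B$.*

*Proof.* Each task starts with a residual of norm at most $3$. By Lemma 2, a step multiplies this norm by at most $1+B^{-4}$. This proves the first claim.

For the second, note that $\|R\|\le9B$, and that $\|AR\|\le C$ by (3), since $\|f_B\|\le2$. Let $t'$ be the end of the task containing step $t$. By (3),

$$r_t=(y_t-f_{t'})+A(R_{t'}-R_t)+O(B^{-2}).$$

Taking the inner product with $R$ and using the symmetry of $A$, we obtain

$$\langle r_t,R\rangle\le\varepsilon\|R\|+9T\|AR\|+C\le\varepsilon\|R\|+CT .$$

Summing over $t$ gives $\|R\|^2\le\varepsilon B\|R\|+CBT$. Since $T\le\varepsilon^2B$, this implies $\|R\|\le C\varepsilon B$. Now apply (4) with $|\Psi(R)|\le C\|R\|$. ∎

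**Lemma 4.** *Let $Y_l$ be the sum of the targets over the last $l$ steps of a block, and let $\Lambda=\max_{l\le B}\|Y_l\|$. Then $\sum_{t<B}D_t\le C(1+\Lambda)$.*

*Proof.* Put $P=1-A$. By (3), $R_{t+1}=PR_t+y_t-f_0-e_t$. Therefore

$$R=U-\Pi f_0+O(B^{-1}),\qquad U=\sum_{t<B}P^{B-1-t}y_t,\qquad\Pi=\sum_{t<B}P^t .$$

The gradient of $\Psi$ at $R$ is $2(f_B-e_B)=O(B)$, and its Hessian is $2A$. Hence $\Psi(R)=\Psi(U-\Pi f_0)+O(1)$. We have $A\Pi=1-P^B$ and $\Pi(1+P^B)=\sum_{t<2B}P^t\ge2BP^{2B}$. Thus

$$\begin{aligned}\Psi(U-\Pi f_0)&=\langle U,AU\rangle+2\langle U,P^Bf_0\rangle-\langle f_0,\Pi(1+P^B)f_0\rangle\\&\le\|A^{1/2}U\|^2+\frac{\|U\|^2}{2B}.\end{aligned}$$

Summation by parts gives $U=\sum_{l=1}^{B-1}AP^{l-1}Y_l+P^{B-1}Y_B$. By the spectral theorem,

$$\|AP^{l-1}\|\le l^{-1},\qquad\|A^{3/2}P^{l-1}\|\le2l^{-3/2},\qquad\|A^{1/2}P^{B-1}\|\le B^{-1/2}.$$

Since $\|Y_l\|\le\min(l,\Lambda)\le\sqrt{l\Lambda}$, we get $\|U\|\le3\sqrt{B\Lambda}$ and

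$$\|A^{1/2}U\|\le2\int_0^\infty\min(l,\Lambda)\,l^{-3/2}\,\mathrm dl+\sqrt\Lambda=9\sqrt\Lambda .$$

The claim follows from (4). ∎

### A.2 Proof of Theorem 1

Note that $B\le2\varepsilon NT$. Let $t\le NT$, and suppose that all earlier times are regular. We claim that

$$\sum_{u<t}D_u\le C_0\varepsilon NT,\tag{5}$$

and that the same bound holds for the absolute value when the tasks are $\varepsilon$-learned.

For $\varepsilon$-learned tasks, cut $[0,t)$ into consecutive blocks and a remainder of fewer than $B$ steps. By Lemma 3, each block contributes $O(\varepsilon B)$ and each remaining step contributes $O(1)$. This proves the claim.

For cancelling tasks, go through $[0,t)$ from the left. At the current time $u$, proceed as follows.

- If $\|f_u\|>2$, then $D_u\le0$ by Lemma 1. Advance by one step.
- If $\|f_u\|\le2$ and $u+B\le t$, take the block starting at $u$. Advance by $B$ steps.
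- Otherwise stop. By Lemma 1, the remaining steps contribute at most $B$.

This yields at most $NT/B$ disjoint blocks. Any interval of steps consists of complete groups of $q$ tasks and at most $2qT$ further steps. Hence the sum of $1+\Lambda$ over the blocks is at most

$$(1+2qT)\frac{NT}{B}+\varepsilon NT\le4\varepsilon NT .$$

Lemma 4 now gives (5).

By Lemma 1, the asserted inequalities hold at time $t$. Their sum gives $\mathcal E_t+\mathcal Q_t\le\mathcal E_0+2\delta\le2\mathcal E_0$. So $t$ is regular, and induction completes the proof. ∎

### A.3 Proof of Theorem 2

The hypotheses give $\kappa\to0$ as $m\to\infty$.

(i) Note that $\gamma\le2$. Take $q=1$, $\varepsilon=c_0\gamma^2/T$ and $N=\lceil4m\mathcal E_0/(\eta\gamma^2)\rceil$. If $c_0$ is small, then for large $m$ Theorem 1 applies with $\delta\le\mathcal E_0/10$.

Suppose that the first $N$ tasks are $\varepsilon$-learned. All times up to $NT$ are then regular, and Lemmas 2 and 3 give

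$$\|y_t-f_{t+1}\|^2\ge\|r_t\|^2-2\langle r_t,A_tr_t\rangle-CB^{-4}.$$

Each task after the first starts with residual at least $\gamma-\varepsilon$ and ends with residual at most $\varepsilon$. Summing over its steps, we find, for small $c_0$,

$$2\sum_t\langle r_t,A_tr_t\rangle\ge\gamma^2-2\gamma\varepsilon-CTB^{-4}\ge\gamma^2-C\varepsilon\ge\tfrac23\gamma^2 .$$

Therefore $\mathcal Q_{NT}\ge\eta(N-1)\gamma^2/(3m)$, which tends to $\frac43\mathcal E_0$. This contradicts $\mathcal Q_{NT}\le\mathcal E_0+2\delta\le\frac65\mathcal E_0$.

(ii) Fix a small $\varepsilon$, and put $q=\lceil\varepsilon^{-4}\rceil$ and $N'=q\lceil N/q\rceil$. A sum of $q$ targets has expected norm at most $\sqrt q$. By Markov's inequality, the first $N'$ tasks are $(\varepsilon,q)$-cancelling with probability at least $1-\varepsilon$.

On this event, for large $m$, Theorem 1 bounds $\mathcal E_t$ and $\mathcal Q_t$ by $\mathcal E_0+2\delta$ for $t\le N'T$, where $\delta\le2C_0\varepsilon\eta T\tau$. The bound on $J$ then gives $\|f_{t+1}-f_t\|^2\le(\mathcal E_0+2\delta)|\theta_{t+1}-\theta_t|^2$. By the Cauchy–Schwarz inequality,

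$$\sum_{k=1}^N\|f_{kT}-f_{(k-1)T}\|^2\le Tm(\mathcal E_0+2\delta)^2.\tag{6}$$

Let $v_k$ be the projection of $f_{(k-1)T}$ onto the unit ball of $L^2(\rho)$. Then

$$\|f_{(k-1)T}-y^{(k)}\|^2\ge\|v_k-y^{(k)}\|^2\ge\|y^{(k)}\|^2-2\langle v_k,y^{(k)}\rangle .$$

The terms $\langle v_k,y^{(k)}\rangle$ are bounded martingale differences. So the average of the left side over $k\le N$ is at least $\mathbf E\|y^{(1)}\|^2-o(1)$. Combine this with (6) by Minkowski's inequality, and let $\varepsilon\to0$. ∎

### A.4 Proof of Theorem 3

Here $J(\theta)=DF(\theta/\sqrt m)$. At regular times we again have $0\le A_t\le1$, and hence $D_t\le1-\|f_t\|^2$. Euler's identity $J(\theta)\theta=Lf$ shows that $\mathcal E+(L-1)\mathcal Q$ changes by $L\eta D_t/m$ in step $t$. These facts replace Lemma 1.

In the induction of Lemma 2, the point $\theta/\sqrt m$ moves by at most a constant times $B^2/\sqrt m$. Since $DF$ is uniformly continuous on bounded sets, the final bound in (2) holds for large $m$. So Lemma 2 holds.

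Lemmas 3 and 4 and the proof of (5) use nothing else about the network. The induction in A.2 closes because $L\delta\le\mathcal E_0$. In A.3, use $(L-1)\mathcal Q_t\le\mathcal E_0+L\delta$ and $\|f_{t+1}-f_t\|^2\le|\theta_{t+1}-\theta_t|^2/\eta$. This gives the stated constants. ∎

### A.5 Proof of Theorem 4

Put $h=m^{-1/2}$, and let $V(w)$ be the matrix with columns $\nabla\phi_i(w)$. For an $n\times n$ matrix $M$, define

$$\Gamma(w)[M]=\sum_{i,l}M_{il}\,\nabla^2\phi_i(w)\nabla\phi_l(w).$$

If $M$ is symmetric, then $\Gamma[M]=\frac12\nabla\operatorname{tr}[M\vartheta]$. For a configuration of neurons, let $\Theta$ be its NTK, and let

$$\chi=\max_{i,l,l'}\Big|\frac1m\sum_j\big(\nabla\phi_l\cdot\nabla^2\phi_i\,\nabla\phi_{l'}\big)(w_j)\Big| .$$

The function averaged here is odd in $b$. All the $\nabla^2\phi_i$ are locally Lipschitz.

**Lemma 5.** *Fix $\beta>0$ and $0<\lambda<1$. Suppose that a task starts with $\max_j|w_j|\le\beta$, with residual $|r|\le\beta$, and with $\|P\|\le1-\lambda$, where $P=1-\eta\Theta$. Put $\zeta=h(\chi+h)$. For large $m$, gradient descent converges to zero loss, $\sum_t|r_t-P^tr|=O(\zeta)$, and the kernel changes by $O(\zeta)$. Each neuron $w$ ends at*

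$$w+hV(w)\Theta^{-1}r+h^2\,\Gamma(w)\Big[\eta^2\sum_{0\le u<t}P^trr^{\mathsf T}P^u\Big]+O(h\zeta).$$

*The constants depend only on $\beta,\lambda,\eta,\sigma$ and the inputs.*

*Proof.* A step is $w(t+1)=w(t)+h\eta V(w(t))r_t$. Suppose that $|r_u|\le\beta(1-\lambda/2)^u$ for $u\le t$. Then every neuron has moved by $O(h)$ up to time $t+1$, so $\chi$ has changed by $O(h)$.

In Taylor's formula, the second-order term of the output and the first-order term of the kernel are $h$ times combinations of the averages that define $\chi$. The remainders are $O(h^2|r_u|)$. Thus the kernel changes by $O(\zeta|r_u|)$ in step $u$, and

$$r_{t+1}=Pr_t+O(\zeta|r_t|).$$

Since $\zeta=O(h)$, the geometric bound continues for large $m$. Iterating the last display gives $|r_t-P^tr|=O(\zeta\,t(1-\lambda/2)^t)$, which is summable.

Finally, insert $w(t)=w+h\eta V(w)\sum_{u<t}r_u+O(h^2)$ into the update, expand $V$ to first order, and sum over $t$. Replacing $r_t$ by $P^tr$ costs $O(h\zeta)$, and $\eta\sum_tP^t=\Theta^{-1}$. ∎

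We remove the term of order $h$ by a corrector, as in the perturbed test function method [16]. Let $z_k=y^{(k)}-\mathbf Ey^{(k)}$, so that $\mathbf Ez_kz_k^{\mathsf T}=I/n$. Task $k\ge2$ starts with residual $r=z_k-z_{k-1}$. Define

$$\xi_j^{(k)}=w_j^{(k)}-hV(w_j^{(k)})(\Theta^{(k)})^{-1}z_k,$$

where the superscript denotes values after $k$ tasks. Whenever Lemma 5 applies, expanding $V(w_j^{(k)})$ around $w_j^{(k-1)}$ gives

$$\xi_j^{(k)}-\xi_j^{(k-1)}=\frac1m\Gamma(w_j^{(k-1)})\big[M_k(\Theta^{(k-1)})\big]+O\Big(\frac{\chi^{(k-1)}+h}{m}\Big),\tag{7}$$

where

$$M_k(\Theta)=\eta^2\sum_{0\le u<t}P^trr^{\mathsf T}P^u-\Theta^{-1}z_kr^{\mathsf T}\Theta^{-1}.$$

We have $\mathbf Err^{\mathsf T}=2I/n$ and $\mathbf Ez_kr^{\mathsf T}=I/n$. Hence, for deterministic $\Theta$,

$$\mathbf EM_k(\Theta)=\frac{\eta^2}n\Big(2\sum_{u<t}P^{t+u}-\sum_{u,t}P^{t+u}\Big)=-\frac{\eta^2}n\sum_tP^{2t}=-\frac\eta n[\Theta(2-\eta\Theta)]^{-1}.\tag{8}$$

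So $\Gamma[\mathbf EM_k]$ is the vector field in (1). It comes entirely from the diagonal $u=t$, that is, from the discreteness of the steps.

It remains to justify the averaging. Put $\bar w_j^{(k)}=X_{k/m}(w_j^{(0)})$ and $e_k=\max_j|w_j^{(k)}-\bar w_j^{(k)}|$. Below, $o(1)$ tends to zero in probability, uniformly in $j$ and $k\le\tau m$.

Since $\vartheta$ is even in $b$, the flow (1) commutes with $b\mapsto-b$. The functions in the definition of $\chi$ therefore have mean zero along the flow. The law of large numbers and equicontinuity on $[0,\tau]$ give, for $e_k\le1$,

$$\|\Theta^{(k)}-\Theta_{k/m}\|+\chi^{(k)}\le Ce_k+o(1).$$

The initial output is centered with bounded variance, so the first task moves the neurons by $o(1)$. There is also a fixed $e_*>0$ such that, with probability tending to one, Lemma 5 applies to the later tasks with fixed $\beta,\lambda$ until $e_k$ first exceeds $e_*$. Up to and including that index, summing (7) yields

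$$w_j^{(k)}=w_j^{(0)}+\frac1m\sum_{l=2}^k\Gamma(\bar w_j^{(l-1)})\big[M_l(\Theta_{(l-1)/m})\big]+O\Big(\frac1m\sum_{l<k}e_l\Big)+o(1).$$

Each summand is linear in $Z_l=(z_{l-1},z_l)^{\otimes2}$. Its coefficients are bounded and Lipschitz in $l/m$, uniformly in $j$. By the strong law of large numbers, applied to even and odd $l$ separately, the partial sums of $Z_l-\mathbf EZ_l$ are $o(m)$, uniformly up to $\tau m$. Summation by parts therefore replaces $M_l$ by $\mathbf EM_l$ at a cost of $o(1)$.

By (8), what remains is a Riemann sum for $\bar w_j^{(k)}-w_j^{(0)}$. Thus $e_k\le o(1)+\frac Cm\sum_{l<k}e_l$. Grönwall's inequality gives $\max_ke_k=o(1)$. In particular, with probability tending to one, $e_*$ is never exceeded. ∎

### A.6 Proof of Theorem 5

Since $\mathrm dS=\frac2n\operatorname{tr}(H\,\mathrm d\Theta)$, equation (1) gives

$$\frac{\mathrm dS}{\mathrm d\tau}=-\frac4\eta\|\dot X_\tau\|^2_{L^2(\mu)}.\tag{9}$$

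Let $G=(x_i\cdot x_l)_{i,l}$, $\boldsymbol\sigma=(\sigma(a\cdot x_i))_i$ and $\Sigma=\operatorname{diag}(\sigma'(a\cdot x_i))$. Then

$$n\vartheta=\boldsymbol\sigma\boldsymbol\sigma^{\mathsf T}+b^2\,\Sigma G\Sigma .$$

So $\dot b=-\eta n^{-2}\,b\operatorname{tr}(H\Sigma G\Sigma)$, and $|b|$ is non-increasing. The mean of $b^2$ has derivative $-\frac{2\eta}n\operatorname{tr}(H\Theta^a)$. As $H\ge\frac12\Theta^{-1}$, integration gives the bound on the pre-neuronal share.

Suppose now that $\lambda_{\min}(\Theta_\tau)$ is bounded away from zero on $[0,\tau_*)$. Since $S$ does not increase, the spectrum of $\eta\Theta_\tau$ also stays away from $2$. Thus $H_\tau$ and $S$ are bounded. In particular, $\tau_*=\infty$ as soon as $X_\tau$ is uniformly bounded on bounded time intervals. We derive a contradiction in each case.

(i) The matrix $\vartheta$ is homogeneous of degree $2p$. By Euler's identity,

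$$\frac{\mathrm d}{\mathrm d\tau}|X_\tau|^2=-\frac{2p\eta}n\operatorname{tr}[H_\tau\vartheta(X_\tau)]\le0 .$$

So $X_\tau$ is bounded. Integrating against $\mu$ gives

$$\frac{\mathrm d}{\mathrm d\tau}\|X_\tau\|^2_{L^2(\mu)}=-\frac{2p\eta}n\operatorname{tr}\big[(2-\eta\Theta_\tau)^{-1}\big]\le-p\eta .$$

This inequality does not use the supposition on $\lambda_{\min}$. It proves the bound on $\tau_*$, which contradicts $\tau_*=\infty$.

(ii) Since $b$, $H$, $\sigma'$ and $\sigma''$ are bounded, $|\dot a|\le C(1+|a|)$. Hence $\tau_*=\infty$. By (9), $\int_0^\infty\|\dot X_\tau\|^2_{L^2(\mu)}\mathrm d\tau<\infty$, and therefore $\|X_\tau\|^2_{L^2(\mu)}\le C(1+\tau)$.

By linear independence, there is a vector $v(a)$ in the span of the inputs with $v(a)\cdot x_i=(\sigma/\sigma')(a\cdot x_i)$ for all $i$. Consider the vector field $W(a,b)=(v(a),\alpha b)$, which has at most linear growth. With $\Xi=\operatorname{diag}\big((\sigma\sigma''/\sigma'^2)(a\cdot x_i)\big)$, the derivative of $n\vartheta$ along $W$ is

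$$2\boldsymbol\sigma\boldsymbol\sigma^{\mathsf T}+b^2\,\Sigma\,(\Xi G+G\Xi+2\alpha G)\,\Sigma .$$

Here $\Xi$ is bounded and $G$ is positive definite. For a large constant $\alpha$, this matrix is thus at least $2n\vartheta$. By (1),

$$-\int W(X_\tau)\cdot\dot X_\tau\,\mathrm d\mu\ge\frac\eta n\operatorname{tr}(H_\tau\Theta_\tau)\ge\frac\eta2 .$$

We finish as in the Łojasiewicz-type criterion of Gassiat-Suciu [10]. The Cauchy–Schwarz inequality gives $\|\dot X_\tau\|^2_{L^2(\mu)}\ge c/(1+\tau)$ for some $c>0$. This is not integrable, which is a contradiction. ∎
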